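# Settling time estimates based on output dissipation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output dissipation makes an output converge, but not necessarily uniformly on bounded sets. We ask how many initial states are slow, by estimating the volume $m(t)$ of the states in a ball whose output has not settled at time $t$. For a class of systems in which the dissipation rate bounds the speed of the non-output variables, we give a condition on the equilibria under which $m$ decays exponentially. We then study the classical adaptive regulator without disturbances. For first-order plants, $m(t)=O(t^{-2})$, and this exponent is attained. For linear plants in companion form, we determine exactly when the decay is exponential. From order three on, $m(t)\ge c\,t^{-2}$ for large balls and small tolerances, whatever the gains. For fully actuated plants with quadratic regressors, $m(t)$ can exceed $c/\ln t$ in dimension two, and no decay rate is valid for all such plants in dimension six.

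## 1 Introduction

In adaptive control, convergence is usually deduced from a Lyapunov function whose derivative is negative in the plant state but not in the estimation error. Barbălat's lemma then shows that the plant state tends to zero. It gives no settling time that is common to a ball of initial states, and output dissipation alone cannot give one [10].

Karafyllis and Chaillet [8] recovered uniformity by requiring that the dissipation rate be non-increasing along solutions. Chaillet, Karafyllis and Wang [3] weakened this requirement and extended it to systems with inputs. They also gave conditions for convergence without uniformity. These results leave two possibilities: either all solutions from a ball settle by a common time, or some of them are arbitrarily slow.

This note asks *how many* are slow in the second case. If the proportion of initial states that have not settled at time $t$ decays exponentially, the lack of uniformity will hardly be observed. If it decays like $1/\ln t$, the settling time from a random initial state does not even have a finite mean.

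The closest results we know of concern limits rather than times. Krstić [9] used invariant manifolds to study the measure of the initial states that lead to destabilizing parameter estimates, and Townley [13] showed that this set can have interior points. The degenerate equilibria involved are studied in [5, 11]. Bursts caused by perturbations [1, 4] and slow convergence from large initial errors [7] are different phenomena, since our adaptive systems are unperturbed and start in a fixed ball. To our knowledge, the volume of slow states has not been estimated before.

In Section 2 we show, for a class of systems with inputs, that this volume decays exponentially if each zero-output equilibrium is either output stable or linearly unstable. Section 3 is devoted to the classical adaptive regulator. We prove an inverse-square bound for first-order plants (Section 3.1), and we classify the linear plants in companion form and the gains that give exponential decay (Section 3.2). Finally, we show that quadratic regressors rule out any general rate (Section 3.3).

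**Notation.** The Euclidean norm is $|\cdot|$, Lebesgue measure is $\operatorname{vol}$, and $s^+:=\max\{s,0\}$. The class $\mathcal K$ consists of the continuous increasing functions on $\mathbb R_{\ge0}$ that vanish at zero. For a symmetric matrix, $H\succ0$ means positive definite. We write $g_1\asymp g_2$ when $g_1/g_2$ lies between two positive constants. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 Exponential estimates

Consider the system
$$\dot x=f(x,d),\qquad x=(y,z)\in\mathbb R^n\times\mathbb R^p,\tag{1}$$
with $n,p\ge1$ and output $y$. Inputs are measurable functions with values in a non-empty compact set $D$. We assume that $f$ and $J:=\partial f/\partial x$ are continuous. The solution is denoted by $\phi(t,x_0;d)$, its output by $y(t,x_0;d)$, and the $z$-component of $f$ by $f_z$.

**Assumption 1 (Output dissipation).** It holds that $f((0,z),d)=0$ for all $z$ and $d$. There exist a radially unbounded $V\in C^1(\mathbb R^{n+p};\mathbb R_{\ge0})$ and $\rho\in\mathcal K$ such that
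$$\nabla V(x)f(x,d)\le-\rho(|y|)\qquad\forall x\in\mathbb R^{n+p},\ d\in D.\tag{2}$$
Moreover, for each compact set $K$ there exists $L>0$ such that $|f_z(x,d)|\le L\rho(|y|)$ on $K\times D$.

Given $R>0$, we let $K_R:=\{x:V(x)\le\bar V\}$, where $\bar V:=\max_{|x|\le R}V(x)$. This set is compact and forward invariant, and every solution in it satisfies
$$\int_0^\infty\rho(|y(t)|)\,dt\le\bar V.\tag{3}$$
All outputs tend to zero, by Barbălat's lemma or by [3, Theorem 2].

**Definition 1 (Settling time and slow volume).** Given $\varepsilon,R>0$, and with the convention $\sup\emptyset=0$, let
$$T_\varepsilon(x_0,d):=\sup\{t\ge0:|y(t,x_0;d)|>\varepsilon\},$$
$$m_{\varepsilon,R}(t):=\sup_{d(\cdot)}\ \operatorname{vol}\{x_0:|x_0|<R,\ T_\varepsilon(x_0,d)>t\}.$$

The sets in this definition are open. Hence uniform robust global output attractivity (URGOA) in the sense of [3] holds if and only if each $m_{\varepsilon,R}$ vanishes for large $t$. Without inputs, $m_{\varepsilon,R}(t)$ always tends to zero, and
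$$\int_{|x_0|<R}T_\varepsilon(x_0)^r\,dx_0=r\int_0^\infty t^{r-1}m_{\varepsilon,R}(t)\,dt\qquad\forall r>0.$$

**Definition 2 (Quiet and linearly unstable equilibria).** An equilibrium $e=(0,z)$ is said to be

- *$\varepsilon$-quiet* if $|y(t,x_0;d)|\le\varepsilon$ for all $t\ge0$, all inputs and all $x_0$ in some neighborhood of $e$;
- *linearly unstable* if there exist $\alpha>0$ and a symmetric matrix $H$ with a positive eigenvalue such that
$$HJ(e,d)+J(e,d)^\top H-2\alpha H\succ0\qquad\forall d\in D.\tag{4}$$

Without inputs, (4) can be met whenever $J(e)$ has an eigenvalue with positive real part. It suffices to take $\alpha$ smaller than all the positive real parts, and to solve a Lyapunov equation on the stable and unstable subspaces of $J(e)-\alpha I$.

### 2.1 Upper estimate

**Theorem 1 (Condition for exponential decay).** *Let Assumption 1 hold and let $\varepsilon,R>0$. If every equilibrium $(0,z)\in K_R$ is $\varepsilon$-quiet or linearly unstable, then there exist $c,C>0$ such that*
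$$m_{\varepsilon,R}(t)\le Ce^{-ct}\qquad\forall t\ge0.\tag{5}$$
*If all these equilibria are $\varepsilon$-quiet, then $m_{\varepsilon,R}(t)=0$ for large $t$.*

The hypotheses of [3, Theorem 1] make every equilibrium quiet. Theorem 1 also allows unstable ones, at the cost of an exponentially small set of exceptions. Solutions may visit several unstable equilibria in succession, and no transversality is required of the connections between them.

*Proof of Theorem 1.* We start with a standard cone argument.

**Fact 1.** *A linearly unstable equilibrium has an open neighborhood $U$ such that, for every input and every $\tau\ge0$, the states whose solution stays in $U$ on $[0,\tau]$ form a set of volume at most $Ce^{-\alpha\tau}$.*

*Proof.* Let $U$ be a ball on which (4) holds with $J(x,d)$ in place of $J(e,d)$. Let $\Delta$ be the difference of two solutions that have the same input and stay in $U$ on $[0,\tau]$. By convexity of $U$,
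$$\tfrac{d}{dt}\Delta^\top H\Delta\ge2\alpha\,\Delta^\top H\Delta.$$
Fix $v$ with $v^\top Hv>0$. Since $|\Delta(\tau)|\le\operatorname{diam}U$, we get $|\Delta(0)|\le Ce^{-\alpha\tau}$ whenever $\Delta(0)$ is parallel to $v$. Fubini's theorem along the lines parallel to $v$ concludes. ∎

Cover $K_R\cap\{y=0\}$ by finitely many open sets $U_1,\dots,U_l$, each of which is either a quiet neighborhood as in Definition 2 or a neighborhood as in Fact 1. We may use the same $\alpha$ and $C$ for all of them. By compactness, there exists $\delta>0$ such that, for each $x\in K_R$ with $|y|\le\delta$, the closed ball of center $x$ and radius $\delta$ lies in some $U_i$.

Since $f$ is bounded on $K_R\times D$, the outputs are uniformly Lipschitz in time. Hence there exists $\eta\in(0,\delta/(2L)]$ such that, for any solution in $K_R$ and any interval $I$ of length at least 1,
$$\int_I\rho(|y|)\,dt\le\eta\quad\Rightarrow\quad|y|\le\delta/4\ \text{ on }I.$$
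On such an interval $z$ moves by at most $L\eta\le\delta/2$. The solution therefore stays in a single $U_i$ throughout $I$.

Fix an integer $N>\bar V/\eta$ and define
$$\beta:=\max_{K_R\times D}|\operatorname{tr}J|,\qquad b:=1+\frac{\beta+1}{\alpha},\qquad t_j:=b^{\,j-N}t\quad(0\le j\le N).$$
Take $t$ so large that all the intervals $[t_{j-1},t_j]$ have length at least 1. By (3), each solution in $K_R$ stays in a single $U_i$ during one of them. If $T_\varepsilon(x_0,d)>t$, this $U_i$ cannot be a quiet neighborhood. This proves the last assertion of the theorem.

In general, it follows that $\phi(t_{j-1},x_0;d)$ belongs to a set of volume at most $Ce^{-\alpha(b-1)t_{j-1}}$, which depends only on $i$, $j$, $t$ and $d$. By Liouville's formula, the injective map $\phi(t_{j-1},\cdot\,;d)$ has Jacobian determinant at least $e^{-\beta t_{j-1}}$ on $K_R$. Consequently,
$$m_{\varepsilon,R}(t)\le lC\sum_{j=1}^Ne^{(\beta-\alpha(b-1))t_{j-1}}\le lNC\,e^{-b^{-N}t}.$$
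Enlarging the constant covers the remaining values of $t$. ∎

### 2.2 Lower estimate

**Proposition 1 (Solutions issued from an equilibrium).** *Let Assumption 1 hold and suppose that there are no inputs.*

*i) Suppose that a solution with $|y(0)|>\varepsilon$ tends to $e=(0,z)$ as $t\to-\infty$, and let $R>|e|$. Let $\alpha_e\ge0$ be the largest real part of the eigenvalues of $J(e)$. Then*
$$\liminf_{t\to\infty}t^{-1}\ln m_{\varepsilon,R}(t)\ge-(n+p)\alpha_e.$$

*ii) If the system is not URGOA, then such a solution exists for some $\varepsilon>0$.*

Thus exponential decay is the best that can hold when uniformity fails. Moreover, (5) fails as soon as an output excursion above $\varepsilon$ originates from an equilibrium of the ball with $\alpha_e=0$.

*Proof.* i) Let $x(\cdot)$ be the given solution and let $\delta>0$. Choose an inner product, with norm $\|\cdot\|$, such that $\langle v,J(x)v\rangle\le(\alpha_e+\delta)\|v\|^2$ for all $x$ in a ball $U\subset\{|x|<R\}$ centered at $e$. Choose $t_0>0$ such that $x(s)$ lies in the concentric ball of half the radius for all $s\le-t_0$.

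For small $r>0$, all the states within distance $r$ of $x(-t_0)$ have an output norm above $\varepsilon$ at time $t_0$. By Grönwall's lemma, the ball of center $x(-t_0-t)$ and radius $re^{-(\alpha_e+\delta)t}$ is carried into this set in time $t$. Hence $m_{\varepsilon,R}(t)\ge ce^{-(n+p)(\alpha_e+\delta)t}$, and $\delta$ is arbitrary.

ii) There exist $\varepsilon,R>0$, solutions $x_j$ in $K_R$ and times $t_j\to\infty$ with $|y_j(t_j)|>2\varepsilon$. A subsequence of $x_j(t_j+\cdot)$ converges to a solution in $K_R$, defined on $\mathbb R$, with $|y(0)|\ge2\varepsilon$. By (2), $\int_{-\infty}^0\rho(|y|)\,dt<\infty$. As $t\to-\infty$, $y$ tends to zero by Barbălat's lemma, and $z$ converges because $|\dot z|\le L\rho(|y|)$. ∎

## 3 Application to adaptive control

Consider a plant $\dot y=A_0y+B(u+\Psi(y)\theta)$ with unknown $\theta\in\mathbb R^p$, where $\Psi$ is of class $C^1$ and $\Psi(0)=0$. Let $\Phi:=B\Psi$. The classical adaptive regulator is
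$$u=Fy-\Psi(y)\hat\theta,\qquad\dot{\hat\theta}=\Gamma\Phi(y)^\top Py,$$
where $P,\Gamma\succ0$ and $A:=A_0+BF$ satisfies $A^\top P+PA\prec0$. With $z:=\theta-\hat\theta$, the closed loop reads
$$\dot y=Ay+\Phi(y)z,\qquad\dot z=-\Gamma\Phi(y)^\top Py.\tag{6}$$
Assumption 1 holds with $V=y^\top Py+z^\top\Gamma^{-1}z$ and a quadratic $\rho$. There are no disturbances in this section.

### 3.1 First-order plants

We begin with the plant $\dot y=y\varphi(y)^\top\theta+u$, which is that of [3, Section 4] with any number of parameters. Taking $A=-k<0$ and $P=1$, system (6) becomes
$$\dot y=y\big(\varphi(y)^\top z-k\big),\qquad\dot z=-\Gamma\varphi(y)y^2.\tag{7}$$

**Theorem 2 (Inverse-square law).** *Let $\varphi\in C^1(\mathbb R;\mathbb R^p)$. For all $\varepsilon,R>0$, there exists $C>0$ such that system (7) satisfies*
$$m_{\varepsilon,R}(t)\le C/t^2\qquad\forall t>0.\tag{8}$$
*Suppose in addition that $p=1$ and $\varphi(0)\ne0$, and let $\Gamma_*:=k^2\varphi'(0)^2/(4\varphi(0)^4)$.*

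*i) If $\Gamma>\Gamma_*$, then an estimate (5) holds for all $\varepsilon,R>0$.*

*ii) If $\Gamma<\Gamma_*$, then $m_{\varepsilon,R}(t)\asymp t^{-2}$ as $t\to\infty$, for all $R>k/|\varphi(0)|$ and all small $\varepsilon$.*

In particular, the mean settling time over a ball is finite for every such regressor and every choice of gains. Its second moment can be infinite. With a single parameter, raising the adaptation gain above the explicit value $\Gamma_*$ makes all moments finite.

*Proof of Theorem 2.* The sign of $y$ is constant along solutions. Replacing $\varphi(y)$ by $\varphi(-y)$ exchanges the two signs, so we consider $y>0$. Let
$$\mu:=\varphi(y)^\top z-k,\quad w:=\mu/y,\quad a:=\varphi(y)^\top\Gamma\varphi(y),\quad\nu:=\varphi'(y)^\top z.$$
Then
$$\dot y=\mu y,\qquad\dot\mu=y(\nu\mu-ay),\qquad\dot w=-y(w^2-\nu w+a).\tag{9}$$
The set $\{\mu\le0\}$ is forward invariant, and $y$ does not increase on it. Hence every equilibrium with $\mu<0$ is $\varepsilon$-quiet. If $\varphi(0)=0$, this covers all equilibria and (8) follows from Theorem 1.

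Assume that $\varphi(0)\ne0$. Choose $\delta\in(0,\varepsilon]$ and $a_0,L>0$ such that $a\ge a_0$ for $y\le\delta$, and $a,|\nu|\le L$ on $K_R$. Set $w_0:=a_0/(2L)$ and $\delta_1:=\delta e^{-w_0^2/a_0}$.

**Fact 2.** *If a solution in $K_R$ satisfies $y<\delta_1$ and $w\le w_0$ at some time, then $y<\delta$ at all later times.*

*Proof.* As long as $y\le\delta$ and $0\le w\le w_0$, (9) gives $\dot w\le-a_0y/2$. So $w$ decreases and $\ln y+w^2/a_0$ does not increase. Thus $y$ cannot reach $\delta$ while $w\ge0$. Once $w\le0$, $y$ no longer increases. ∎

Now let $|x_0|<R$ and $T_\varepsilon(x_0)>t$, so that $y(t')>\varepsilon$ for some $t'>t$. By Fact 2, we have $w>w_0$, and hence $\dot y>0$, at each time in $[0,t']$ at which $y<\delta_1$. These times therefore form an initial interval $[0,t_1)$. By (3), $t'-t_1\le\bar V/\rho(\delta_1)$, so $t_1\ge t/2$ for large $t$.

Let $y_0,\mu_0>0$ be the initial values of $y$ and $\mu$. On $[0,t_1)$ we have $y\le\mu/w_0$ and
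$$\frac{d\mu}{dy}=\nu-\frac aw\ge-L-\frac L{w_0}.$$
It follows that $\mu_0+y\le\mu/b$ for some $b>0$ independent of the solution. Thus $\dot y\ge by(\mu_0+y)$, and
$$\frac t2\le\int_{y_0}^\infty\frac{dy}{by(\mu_0+y)}=\frac{\ln(1+\mu_0/y_0)}{b\mu_0}.$$
The pair $(y_0,\mu_0)$ therefore lies in a planar region of area
$$\int_0^\infty\frac{\mu\,d\mu}{e^{b\mu t/2}-1}=\frac{2\pi^2}{3b^2t^2}.$$
For fixed $y_0\le\delta$, $\mu_0$ is an affine function of $z(0)$ whose gradient $\varphi(y_0)$ is bounded away from zero. Estimate (8) follows from Fubini's theorem.

Let now $p=1$. The equilibria with $\mu>0$ are linearly unstable. The only one with $\mu=0$ is $e=(0,k/\varphi(0))$, and $(y,\mu)$ are local coordinates near it. The values of $a$ and $\nu$ at $e$ are $a_*=\Gamma\varphi(0)^2$ and $\nu_*=k\varphi'(0)/\varphi(0)$.

*Case i):* $\nu_*^2<4a_*$. Let $r:=(y^2+\mu^2)^{1/2}$ and $\vartheta:=\arctan w$. Near $e$, (9) gives $\dot\vartheta\le-cy$ and $\dot r\le Cyr$. Hence $\ln r+(C/c)\vartheta$ does not increase, and $r(t)\le r(0)e^{C\pi/c}$ for all $t\ge0$ when $r(0)$ is small. The same holds for $y<0$. So $e$ is $\varepsilon$-quiet and Theorem 1 applies.

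*Case ii):* $\nu_*^2>4a_*$. After a reflection, we may assume that $\nu_*>0$. Consider the sector
$$0<y\le2\varepsilon,\qquad\nu_*/2\le w\le\nu_*.$$
For small $\varepsilon$, (9) gives $\dot w>0$ on its lower side and $\dot w<0$ on its upper side. Inside it, $\nu_*y^2/2\le\dot y\le\nu_*y^2$. A solution starting in the sector thus reaches $y=2\varepsilon$, after a time at least $(1/y_0-1/(2\varepsilon))/\nu_*$. For large $t$, this time exceeds $t$ whenever $y_0\le1/(2\nu_*t)$. That part of the sector has area at least $ct^{-2}$. ∎

### 3.2 Linear plants

We next consider the linear plant
$$\dot y_i=y_{i+1}\quad(i<n),\qquad\dot y_n=\theta^\top y+u.$$
Let $e_1,\dots,e_n$ be the canonical basis. Let $A(k)$ be the companion matrix with last row $k^\top$, whose characteristic polynomial is $\chi_k(s)=s^n-\sum_jk_js^{j-1}$. In (6) we have $\Phi(y)=e_ny^\top$ and $A=A(k^0)$ for some $k^0$. With $k:=k^0+z$ and $q:=Pe_n$, the closed loop is
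$$\dot y=A(k)y,\qquad\dot k=-(q^\top y)\,\Gamma y.\tag{10}$$

**Theorem 3 (Dichotomy for linear plants).** *Consider (10) with any $P,\Gamma\succ0$ and any $k^0$ such that $A^\top P+PA\prec0$.*

*i) If $n=1$, or if $n=2$ and $\Gamma_{12}\ge0$, then an estimate (5) holds for all $\varepsilon,R>0$.*

*ii) In all other cases, for all large $R$ and all small $\varepsilon$, there exists $c>0$ such that $m_{\varepsilon,R}(t)\ge c/t^2$ for large $t$.*

From order three on, the settling time over a large ball thus has an infinite second moment for small tolerances, and no tuning prevents it. The reason is that adaptation can push a slowly damped oscillation toward instability. The oscillation decays to an amplitude of order $1/t$, lingers for a time of order $t$, and then grows back. This is the hyperbolic case of the Hopf bifurcation without parameters described in [5]. The proof shows that it cannot be avoided and estimates the volume that passes through it.

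We use the reduction theorem [12, Section 5.1] in the following form. Near an equilibrium of a smooth vector field with no eigenvalue in the open right half-plane, there is a $C^3$ center manifold $\mathcal M$. It is tangent to the center subspace and contains all nearby equilibria. Moreover, there are $C^1$ local coordinates $(\xi,\tilde\eta)$, with $\mathcal M=\{\tilde\eta=0\}$, in which $\xi$ follows the flow on $\mathcal M$ and $|\tilde\eta|$ does not increase.

*Proof of Theorem 3.* The case $n=1$ is Theorem 2 i) with $\varphi\equiv1$. Let $n\ge2$. We have $q_n=P_{nn}>0$. Since $A$ is Hurwitz, $k_1^0<0$. As $e_1^\top(A^\top P+PA)e_1=2k_1^0q_1$ is negative, we also have $q_1>0$.

*Case i).* An equilibrium $(0,k^*)$ with $k_1^*>0$ or $k_2^*>0$ is linearly unstable. By Theorem 1, it suffices to show that those with $k_1^*,k_2^*\le0$ are $\varepsilon$-quiet. For $i=1,2$, let
$$b_i:=\tfrac12(\Gamma_{i1}q_2+\Gamma_{i2}q_1)>0,\qquad s_i:=-k_i-b_iy_1^2.$$
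Then
$$\dot s_i=\Gamma_{i1}q_1y_1^2+\Gamma_{i2}q_2y_2^2\ge0,\qquad\dot y_2=-(s_1+b_1y_1^2)y_1-(s_2+b_2y_1^2)y_2.$$
Let $\delta\in(0,1)$, and consider initial states with $|y|<\delta$ and $|s_i+k_i^*|<\delta$. Along their solutions, $\delta\le s_1+2\delta\le C$, where $C$ is independent of $\delta$ by (2). Define
$$E:=\frac{y_2^2}2+\frac{(s_1+2\delta)y_1^2}2+\frac{(b_1y_1^2-2\delta)^2}{4b_1}+\frac{((-s_2)^+)^2}{2\Gamma_{22}q_2}.$$
Its derivative satisfies
$$\dot E\le-(s_2^++b_2y_1^2)y_2^2+\tfrac12\dot s_1y_1^2\le\frac{\dot s_1}{s_1+2\delta}E.$$
So $E/(s_1+2\delta)$ does not increase. Since $E(0)=O(\delta^2)$, we get $E(t)=O(\delta)$, and hence $|y(t)|=O(\delta^{1/4})$, uniformly in $t\ge0$. The equilibrium is therefore $\varepsilon$-quiet.

*Case ii).* We proceed in three steps.

*Step 1: choice of an equilibrium.* Given $\omega>0$, define $k^*$ by
$$\chi_{k^*}(s)=\begin{cases}s^2+\omega^2&\text{if }n=2,\\(s^2+\omega^2)(s+\omega)(s+1)^{n-3}&\text{if }n\ge3.\end{cases}$$
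For $k$ near $k^*$, let $\lambda(k)$ be the simple eigenvalue near $i\omega$, with eigenvector $v(k)=(1,\lambda,\dots,\lambda^{n-1})^\top$. Let $\mu(k):=\operatorname{Re}\lambda(k)$. Differentiating $\chi_k(\lambda)=0$ gives $\partial\lambda/\partial k=v^\top/\chi_k'(\lambda)$.

At $k=k^*$ and $y=2\operatorname{Re}(\zeta v)$ with $\zeta\in\mathbb C$, equation (10) therefore gives $\dot\mu=\ell|\zeta|^2+\operatorname{Re}(\beta\zeta^2)$, for some $\beta\in\mathbb C$ and with
$$\ell=-2\operatorname{Re}\frac{v^\top\Gamma\operatorname{Re}\big(v\,\overline{q^\top v}\big)}{\chi_{k^*}'(i\omega)}.$$
If $n=2$, then $\ell=-\Gamma_{12}q_1-\Gamma_{22}q_2\omega^2$, where $\Gamma_{12}<0$. If $n\ge3$, then $v\to e_1$ and $\chi_{k^*}'(i\omega)/\omega^2\to2(i-1)$ as $\omega\to0$, so that $\omega^2\ell\to\Gamma_{11}q_1/2$. In both cases we can fix $\omega$ such that $\ell>0$.

*Step 2: reduced equations.* Write $y=2\operatorname{Re}(\zeta v(k))+N(k)\eta$, where the columns of $N(k)$ form a smooth basis of the invariant subspace of the other $n-2$ eigenvalues. Since $\dot k$ is quadratic in $y$, the quantity $\dot\zeta-\lambda(k)\zeta$ is a cubic form in $(\zeta,\bar\zeta,\eta)$ with coefficients smooth in $k$.

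The center manifold at $(0,k^*)$ is a graph $\eta=G(\zeta,k)$ with $G(0,k)=0$ and $DG(0,k^*)=0$. Thus $G=o(|\zeta|)$ and $\partial G/\partial k=O(|\zeta|)$ as $(\zeta,k)\to(0,k^*)$. Let $X$ be the reduced vector field in the coordinates $(\zeta,k)$, and let $r:=|\zeta|^2$. We obtain
$$\dot r=(2\mu+O(r))r,\qquad\dot k=O(r),\qquad\operatorname{div}X=2\mu+O(r),$$
and $\dot\mu=\ell r+\operatorname{Re}(\beta\zeta^2)+o(r)$. The function
$$\nu:=\mu-\operatorname{Re}\frac{\beta\zeta^2}{2i\omega}$$
then satisfies $\dot\nu=(\ell+o(1))r$.

On $\{\zeta\ne0\}$, consider the vector field $Y:=X/r$. Denote its time by $\sigma$, so that $d\sigma=r\,dt$. Note that $\operatorname{div}Y=(\operatorname{div}X-\dot r/r)/r$. In a small neighborhood of $(0,k^*)$, we thus have
$$\frac{d\nu}{d\sigma}\in\Big[\frac\ell2,2\ell\Big],\quad\frac{dr}{d\sigma}=2\nu+O(r),\quad\frac{dk}{d\sigma}=O(1),\quad\operatorname{div}Y=O(1).\tag{11}$$

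*Step 3: volume of a slow tube.* Fix a small $\sigma_0>0$. For small $\delta>0$, let
$$\Sigma_\delta:=\{\nu=0,\ 0<r<\delta^2,\ |k-k^*|<\sigma_0\}.$$
Since $\ell\ne0$, the gradient of $\mu$ at $k^*$ is not zero. So $\{\nu=0\}$ is locally a graph over $\zeta$ and $n-1$ components of $k$, and $\Sigma_\delta$ has area at least $c\delta^2$.

By (11) and variation of constants, the orbits of $Y$ issued from $\Sigma_\delta$ satisfy
$$r(\sigma)\asymp r(0)+\sigma^2\qquad\text{for }|\sigma|\le\sigma_0,$$
uniformly in $\delta$. In particular, they stay in the neighborhood and do not reach $\zeta=0$. At $\sigma=\sigma_0$ they satisfy $|y|\ge2\varepsilon$, for some $\varepsilon>0$ independent of $\delta$. They get there after a time
$$\int_0^{\sigma_0}\frac{d\sigma}{r(\sigma)}\ge\frac c\delta.$$

Consider the tube swept by these orbits for $-\sigma_0<\sigma<0$. As $\nu$ is strictly increasing, its parametrization by $\Sigma_\delta\times(-\sigma_0,0)$ is injective. By (11), the normal component of $Y$ on $\Sigma_\delta$ is bounded away from zero and $\operatorname{div}Y$ is bounded. Liouville's formula shows that the tube has volume at least $c\delta^2$ in $\mathcal M$.

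Finally, take all the states $(\xi,\tilde\eta)$ with $\xi$ in the tube and $|\tilde\eta|$ below a small constant independent of $\delta$. They fill a volume at least $c\delta^2$. By the reduction theorem, their output norm exceeds $\varepsilon$ when $\xi$ reaches $\sigma=\sigma_0$, so $T_\varepsilon\ge c/\delta$. Taking $\delta$ proportional to $1/t$ gives the result for one pair $(\varepsilon,R)$, and hence for all smaller $\varepsilon$ and larger $R$. ∎

### 3.3 Quadratic regressors

We finally consider fully actuated plants $\dot y=\theta\,(y+Q(y))+u$, where $\theta$ is scalar and $Q$ is a homogeneous quadratic map. With $A=-I$, $P=I$ and $\Gamma=\gamma$, system (6) reads
$$\dot y=-y+z\big(y+Q(y)\big),\qquad\dot z=-\gamma\,y^\top\big(y+Q(y)\big).\tag{12}$$
On $\mathbb R^2$ we use
$$Q(y)=\big(-y_1^2,\ y_2^2-y_1y_2\big).\tag{13}$$
On $\mathbb R^6=\mathbb R^2\times\mathbb C^2$, with $y_3,y_4\in\mathbb C$ and a constant $\lambda\in(1,2)$, we use
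$$Q(y)=\big(-y_1^2,\ \ y_2^2-y_1y_2+y_1\operatorname{Re}(y_3+y_4)-y_1^2,\ \ (i-1)y_1y_3,\ \ (i\lambda-1)y_1y_4\big).\tag{14}$$

**Theorem 4 (No general rate).** *Let $\gamma=10^{-5}$, $\varepsilon=1/140$ and $R=2$.*

*i) For system (12) with (13), there exists $c>0$ such that $m_{\varepsilon,R}(t)\ge c/\ln t$ for large $t$.*

*ii) Let $\omega:\mathbb R_{\ge0}\to\mathbb R_{>0}$ be any function that tends to zero at infinity. For all $\lambda$ in a dense $G_\delta$ subset of $(1,2)$, system (12) with (14) satisfies $m_{\varepsilon,R}(t)>\omega(t)$ along a sequence of times tending to infinity.*

By i), Theorem 2 does not extend to planar plants: every moment of positive order of the settling time can be infinite. By ii), applied to $\sqrt\omega$, no estimate $m_{\varepsilon,R}=O(\omega)$ follows from output dissipation, even for polynomial systems of fixed degree and dimension with quadratic $V$ and $\rho$. The value of $\gamma$ is only a normalization, since rescaling $y$ changes $\gamma$ at will and multiplies $Q$ by a constant.

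The proof uses two lemmas. The first turns a late blow-up of $d\xi/d\sigma=Q(\xi)$ into a late output excursion of (12). We set $M:=35$ and $\kappa:=\gamma/16$, so that $\varepsilon=1/(4M)$ and $12\gamma M^2\le1/4$. Both (13) and (14) satisfy $|Q(y)|\le M|y|^2$.

**Lemma 1 (From blow-up to settling time).** *Let $2<S<\infty$. Let $\xi:[1,S)\to\mathbb R^n$ be a solution of $d\xi/d\sigma=Q(\xi)$ that blows up at $S$ and satisfies*
$$\frac1\sigma\le|\xi(\sigma)|\le\frac{MS}{\sigma(S-\sigma)}.\tag{15}$$
*Then $T_\varepsilon\ge(S/2)^\kappa-1$ for all the initial states*
$$y(0)=g_0\,\xi(1),\quad z(0)=\frac1{1-w_0g_0},\qquad0<g_0\le\frac\varepsilon{2M},\quad\frac12\le w_0\le\frac34.\tag{16}$$

*Proof.* Along the solution of (12), define $g$ and $\sigma$ by
$$\dot g=(z-1)g,\quad g(0)=g_0,\qquad\dot\sigma=zg,\quad\sigma(0)=1.$$
By uniqueness, $y=g\,\xi(\sigma)$ as long as $\sigma\in[1,S)$. Initially $|y|\le\varepsilon$ and $1<z<2$. Let $[0,t_*)$ be the maximal interval on which $|y|<2\varepsilon$, $z>1/2$ and $\sigma<S$.

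On this interval $|y^\top Q(y)|\le|y|^2/2$, so $z$ decreases. We use $\sigma$ as the independent variable. The function $w:=g^{-1}dg/d\sigma=(1-1/z)/g$ satisfies $w(1)=w_0$ and
$$\frac{dw}{d\sigma}+w^2=-\Pi,\qquad\Pi:=\frac{\gamma\,y^\top(y+Q(y))}{z^3g^2}.$$
We have $\kappa|\xi|^2\le\Pi\le12\gamma|\xi|^2$, so (15) gives
$$\frac\kappa{\sigma^2}\le\Pi\le\frac14\Big(\frac1\sigma+\frac1{S-\sigma}\Big)^2.$$
These bounds make the left and right sides of the next inequality a subsolution and a supersolution of the Riccati equation. Therefore
$$\frac1{2\sigma}-\frac1{2(S-\sigma)}\le w\le\frac{1-\kappa}\sigma,$$
and integration gives
$$g_0\sqrt{\frac{\sigma(S-\sigma)}{S-1}}\le g\le g_0\sigma^{1-\kappa}.\tag{17}$$

The function $1/|\xi|$ is $M$-Lipschitz and tends to zero at $S$. Hence $|\xi|\ge1/(M(S-\sigma))$, and (17) gives $|y|\ge c(S-\sigma)^{-1/2}$. So $\sigma$ stays away from $S$ on $[0,t_*)$. Then $\dot\sigma=zg$ is bounded away from zero, and $t_*$ is finite. Moreover,
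$$1-\frac1z=wg\ge-\frac g{2(S-\sigma)}\ge-\frac M2|y|\ge-\frac14,$$
so $z\ge4/5$. The only remaining possibility is that $|y(t_*)|=2\varepsilon$.

While $\sigma\le S/2$, (15) and (17) give $|y|\le2Mg_0\le\varepsilon$. Thus $\sigma(t_*)>S/2$, and
$$T_\varepsilon\ge t_*\ge\int_1^{S/2}\frac{d\sigma}{2g_0\sigma^{1-\kappa}}\ge(S/2)^\kappa-1.\qquad∎$$

The second lemma concerns the Riccati equation
$$\frac{dv}{ds}=v^2+U(s)-1,\qquad v(0)=v_0,\qquad U(s):=\operatorname{Re}\big(\alpha e^{is}+\beta e^{i\lambda s}\big).\tag{18}$$
Its proof combines classical oscillation theory [6, Chapter XI] with the argument behind the diamagnetic inequality.

**Lemma 2 (Trapping at resonance).** *For each rational $\lambda_0\in(1,2)$, there is a non-empty open set $O$ of data $(v_0,\alpha,\beta)\in\mathbb R\times\mathbb C^2$, with $-6<v_0<-5$ and $|\alpha|,|\beta|<11$, such that:*

- *for $\lambda=\lambda_0$, all solutions of (18) with data in $O$ exist on $[0,\infty)$;*
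- *for every irrational $\lambda$ close enough to $\lambda_0$, all of them blow up in finite positive time.*

*Proof.* Write $\lambda_0=l/q$ in lowest terms. For $\lambda=\lambda_0$, let $\Lambda(\alpha,\beta)$ be the largest eigenvalue of $d^2/ds^2+U$ on $2\pi q$-periodic functions. It is continuous in $(\alpha,\beta)$ and has a positive eigenfunction. In terms of Fourier coefficients,
$$\Lambda(\alpha,\beta)=\max_{\sum|c_j|^2=1}\ \sum_{j\in\mathbb Z}\Big(-\frac{j^2}{q^2}|c_j|^2+\operatorname{Re}\big(\alpha c_j\bar c_{j+q}+\beta c_j\bar c_{j+l}\big)\Big).$$
We claim that
$$\Lambda(a,ae^{i\pi/q})<\Lambda(a,a)\qquad\forall a>0.\tag{19}$$
Replacing $c_j$ by $|c_j|$ gives the weak inequality. Suppose that equality holds, and let $(c_j)$ be a maximizer for the left side. Then $(|c_j|)$ is a maximizer for the right side, so
$$\big(\Lambda(a,a)+j^2/q^2\big)|c_j|=\tfrac a2\big(|c_{j-q}|+|c_{j+q}|+|c_{j-l}|+|c_{j+l}|\big).$$
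Since $l$ and $q$ are coprime, one vanishing coefficient would make all of them vanish. So none does. Equality then forces $\arg c_{j+q}=\arg c_j$ and $\arg c_{j+l}=\arg c_j+\pi/q$ modulo $2\pi$, for all $j$. Hence $\arg c_{lq}-\arg c_0$ equals both $0$ and $\pi$. This contradiction proves (19).

We have $\Lambda(0,0)=0$. Since $\cos s+\cos\lambda_0s\ge1$ for $|s|\le1/2$, the test function $\cos\pi s$ restricted to this interval gives $\Lambda(11,11)\ge11-\pi^2>1$. Take $a$ slightly above the largest root of $\Lambda(a,a)=1$ in $(0,11)$. By (19),
$$\Lambda(a,ae^{i\pi/q})<1<\Lambda(a,a).$$
Let $O$ be the product of $(-6,-5)$ with a small neighborhood of $(a,ae^{i\pi/q})$ on which $\Lambda<1$ and $|\alpha|,|\beta|<11$.

Let $\lambda=\lambda_0$, and let $\psi>0$ be the eigenfunction for $\Lambda(\alpha,\beta)$. The periodic function $\bar v:=-\psi'/\psi$ solves $\bar v'=\bar v^2+U-\Lambda$, so it is a supersolution of (18). At its extrema $\bar v^2=\Lambda-U\le23$, so $|\bar v|<5$. The constant $-6$ is a subsolution. Hence $-6\le v\le\bar v$ for all $s\ge0$, which proves the first claim.

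Since $\Lambda(a,a)>1$, multiplying the corresponding eigenfunction by a slowly varying cutoff gives $L>0$ and a $C^1$ function $\chi$, compactly supported in $(0,L)$, such that
$$\int(U_0-1)\chi^2\,ds>\int\chi'^2\,ds,\qquad U_0(s):=a\cos s+a\cos\lambda_0s.\tag{20}$$
This inequality persists for all potentials uniformly close to $U_0$ on $[0,L]$. Shrink $O$ so that $|\alpha|$ and $|\beta|$ are close enough to $a$, and let $\lambda$ be irrational and close enough to $\lambda_0$. By Kronecker's theorem, there exists $s_0\ge0$ at which both phases in $U$ are as close to zero as we wish. Then (20) holds with $U(s_0+\cdot)$ in place of $U_0$. If $v$ existed on $[s_0,s_0+L]$, we would have, after translation,
$$\int(U-1)\chi^2=\int(v'-v^2)\chi^2=\int\big(-2v\chi\chi'-v^2\chi^2\big)\le\int\chi'^2,$$
which is a contradiction. ∎

*Proof of Theorem 4.* We use solutions with $\xi(1)=(1,\eta)$, where $\eta\in\mathbb R^{n-1}$ and $|\xi(1)|\le M$. The corresponding states (16) lie in the ball of radius 2. The map $(g_0,w_0,\eta)\mapsto(y(0),z(0))$ is injective, and its Jacobian determinant has modulus $g_0^n(1-w_0g_0)^{-2}$. A set of data $\eta$ thus gives a set of initial states of proportional volume.

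*Case i).* For $v_0\in(0,1)$, let $S:=e^{1/v_0}$. The solution with $\xi(1)=(1,v_0)$ is
$$\xi(\sigma)=\frac1\sigma\Big(1,\frac1{\ln(S/\sigma)}\Big).$$
It satisfies (15) because $\ln(S/\sigma)\ge(S-\sigma)/S$. By Lemma 1, $T_\varepsilon>t$ whenever
$$v_0<\big(\ln2+\kappa^{-1}\ln(1+t)\big)^{-1},$$
and the claim follows.

*Case ii).* With $s=\ln\sigma$, the solution with $\xi(1)=(1,v_0,\alpha,\beta)$ is
$$\xi(\sigma)=\sigma^{-1}\big(1,\ v(s),\ \alpha e^{is},\ \beta e^{i\lambda s}\big),$$
where $v$ solves (18). Take data as in Lemma 2, and suppose that $v$ blows up at $s=\ln S$. Since $|U-1|\le23$, we have $v\ge-6$. If $v(s)\ge10$, then $v'\ge v^2/2$ from then on, so $v(s)\le2/\ln(S/\sigma)$. In all cases $|v|\le12S/(S-\sigma)$, and (15) holds.

Write $m^\lambda$ for the slow volume $m_{\varepsilon,R}$ at a given $\lambda$. For fixed $t$, the set of pairs $(\lambda,x_0)$ with $T_\varepsilon>t$ is open. By Fatou's lemma, $m^\lambda(t)$ is lower semicontinuous in $\lambda$. Hence the sets
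$$\mathcal G_N:=\{\lambda\in(1,2):m^\lambda(t)>\omega(t)\text{ for some }t>N\},\qquad N\in\mathbb N,$$
are open. We show that they are dense, by rational approximation in the spirit of [2].

Let $\lambda_0$ be rational, let $O$ be given by Lemma 2, and let $\lambda_j\to\lambda_0$ be irrational. For each datum in $O$, the blow-up time $S_j$ is finite for large $j$. It tends to infinity by continuous dependence, since the solution for $\lambda_0$ is global.

The states (16) associated with $O$ form a set of volume $m_0>0$ that does not depend on $j$. By Lemma 1, $T_\varepsilon$ tends to infinity at each of them as $j\to\infty$. Choose $t>N$ with $\omega(t)<m_0$. Fatou's lemma gives $\liminf_jm^{\lambda_j}(t)\ge m_0$, so $\lambda_j\in\mathcal G_N$ for large $j$. Thus $\mathcal G_N$ is dense. By Baire's theorem, $\bigcap_N\mathcal G_N$ is the required set. ∎

## 4 Conclusion and perspectives

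We have measured the lack of uniformity under output dissipation by the volume of the slow initial states. For the classical adaptive regulator, the same Lyapunov inequality is compatible with exponential decay of this volume, with an inverse-square law, and with a decay that violates any prescribed rate. By Theorem 1, the last two behaviors require equilibria that are neither quiet nor linearly unstable.

Theorem 3 ii) is only a lower bound. We do not know whether $t^{-2}$ is the exact order for linear plants, nor whether their mean settling time is always finite. It would also be useful to have similar estimates for deadzone schemes such as the one in [3, Section 4]. Their zero-output set does not consist of equilibria, so Assumption 1 does not cover them.
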